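# LINEAR CONVERGENCE OF FFT-OT BY A SPECTRAL RADIUS BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FFT-OT algorithm of Lei et al. (2023) computes an optimal transportation map on a cube by solving one constant coefficient elliptic equation per step. Its main theorem asserts linear convergence for every positive Hölder density and a suitable step length. We show that this assertion needs a correction, and give a short proof of the corrected theorem. On the grid, the residual can stay bounded away from zero. Before discretization, there is a smooth density for which the coefficient matrix loses positive definiteness for every step length. The correction is to bring in the density gradually during finitely many initial steps. The undiscretized iteration then converges linearly under the original hypotheses, in every dimension, and in $C^{2,\alpha}$. The proof consists of one lemma on the spectrum of the linearized step and a contraction argument.

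## 1 INTRODUCTION

For the quadratic cost, the optimal transportation (OT) map from a density $f$ to the uniform density is the gradient of a convex solution of $\det D^2\varphi=f$ (Brenier, 1991). Newton's method for this equation needs a variable coefficient elliptic solve at each step. Lei et al. (2023) average the coefficients, so that a fast Fourier transform (FFT) suffices. Their Theorem 3 states that, for a suitable step length parameter $\tau$, the computed densities satisfy $\|f-\rho_{n+1}\|^2<C\gamma^n$ with $0<\gamma<1$.

**We do not prove that statement literally, because it is false** (Section 4). We prove its conclusion, under its hypotheses, for the undiscretized algorithm with one change: in the first $N$ steps, $f$ is replaced by $1+\frac nN(f-1)$. We call these steps the *ramp*. They follow the continuity path that Lei et al. use to motivate their method.

The proof is as follows. At a solution, the derivative of one step is $I-\tau^{-1}\bar L^{-1}L$, where $L$ is the linearized Monge-Ampère operator and $\bar L$ is its mean. One integration by parts places the eigenvalues of $\bar L^{-1}L$ in a positive interval, and the Schauder estimate does the same for the whole spectrum. For large $\tau$, a fixed number of steps is therefore a contraction near the solution. The ramp keeps the iterates in the region where this applies.

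This argument has three advantages: (i) it needs no triangulation, Galerkin approximation, inverse inequality, or estimate of stiffness and mass matrices; (ii) it proves that the iterates stay uniformly convex; and (iii) it bounds the residual in $C^\alpha$ rather than only in $L^2$. It has two limitations: (i) the ramp length comes from compactness and is not explicit; and (ii) discretization error is not estimated.

The only earlier convergence argument for FFT-OT that we know is the original one. Our strategy is closest to that of Peruso & Sorella (2026), who bound a spectral radius to prove local convergence of a different Monge-Ampère solver. Appendix A gives further comparisons and credits.

## 2 OPTIMAL TRANSPORTATION THEORY

This section fixes the notation and states the two classical PDE theorems that we use. Neither concerns an iteration.

**Monge-Ampère Equation** The equation and the algorithm are invariant under translations and under the scaling $u\mapsto\lambda^{-2}u(\lambda\,\cdot)$, $f\mapsto f(\lambda\,\cdot)$. We may therefore take the cube to be $\Omega=[0,1]^d$. Mirror reflection extends $f$ to a function on $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$ that is even in each variable. Write $\langle\cdot\rangle$ for the mean over $\mathbb T$, so that the balance condition reads $\langle f\rangle=1$. Fix $0<\alpha<1$ and set

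$$X=\{u\in C^{2,\alpha}(\mathbb T):\langle u\rangle=0\},\qquad Y=\{g\in C^\alpha(\mathbb T):\langle g\rangle=0\},$$

$$U=\{u\in X: I+D^2u>0\},\qquad \rho(u)=\det(I+D^2u).$$

The set $U$ is open in $X$.

**Theorem 1.** *If $f\in C^\alpha(\mathbb T)$ is positive and $\langle f\rangle=1$, then exactly one $u^*\in U$ satisfies $\rho(u^*)=f$.*

This rests on Li (1990) and Caffarelli (1990). For the statement, see Li & Lu (2022, Theorem 1 and Remark 2). Lei et al. also take existence and regularity as known.

**Linearized Monge-Ampère Operator** For a matrix field $M$, write $L_Mv=\sum_{i,j}M^{ij}\partial_i\partial_jv$. Since $C^\alpha$ is an algebra, $\rho:X\to C^\alpha$ is a continuous polynomial map. Its derivative at $u$ is $L_{A(u)}$, where $A(u)$ is the cofactor matrix of $I+D^2u$. The rows of $A(u)$ are divergence free, so

$$\langle w\,L_{A(u)}v\rangle=-\langle\nabla w\cdot A(u)\nabla v\rangle\qquad(v\in C^2,\ w\in C^1).\tag{1}$$

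For nonsmooth $u\in X$, this follows by mollification. Taking $w=1$ shows that $L_{A(u)}$ maps $X$ into $Y$. Hence $\langle\rho(u)\rangle=\langle\rho(0)\rangle=1$ for all $u\in X$.

**Theorem 2** (Schauder theory)**.** *(a) Let $M$ be a complex $C^\alpha$ matrix field on $\mathbb T$ with $\xi^TM(x)\xi\ne0$ for all $x$ and all real $\xi\neq0$. Then there is $C$ such that every complex $v\in C^{2,\alpha}(\mathbb T)$ satisfies*

$$\|v\|_{C^{2,\alpha}}\le C\big(\|L_Mv\|_{C^\alpha}+\|v\|_\infty\big).$$

*(b) If $B$ is a constant real symmetric positive definite matrix, then $L_B:X\to Y$ is an isomorphism.*

Part (a) is the interior estimate of Douglis & Nirenberg (1955), applied to the real and imaginary parts of $v$. Part (b) is the Hölder theory of the Poisson equation on a flat torus.

**Continuity Method** For $t\in[0,1]$, let $f_t=1+t(f-1)$, and let $u^t\in U$ solve $\rho(u^t)=f_t$. Thus $u^0=0$ and $u^1=u^*$.

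**Boundary Condition** The potential $\varphi=\frac12|x|^2+u^*$ solves the problem on the cube:

$$\det D^2\varphi=f,\qquad\nabla\varphi(\Omega)=\Omega.\tag{2}$$

Indeed, uniqueness makes $u^*$ even in each variable. With periodicity, this gives $\partial_i\varphi=x_i$ when $x_i\in\{0,1\}$. Since $\partial_i\varphi$ increases strictly in $x_i$, we have $\nabla\varphi(x)\in\Omega$ exactly when $x\in\Omega$. Finally, $\nabla\varphi$ is a bijection of $\mathbb R^d$ because $\varphi$ is uniformly convex.

## 3 COMPUTATIONAL ALGORITHM

FFT-OT replaces $A(u)$ by the constant matrix

$$\bar H(u)=\langle A(u)\rho(u)\rangle/\langle\rho(u)\rangle.$$

On $U$ this matrix is positive definite and depends smoothly on $u$. The convergence proof uses nothing else about it, so the averages could equally be taken over $\Omega$. One step with density $f_t$ is

$$G_t(u)=u+\tau^{-1}L_{\bar H(u)}^{-1}\big(f_t-\rho(u)\big).\tag{3}$$

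By Theorem 2(b), $(t,u)\mapsto G_t(u)$ is a smooth map from $[0,1]\times U$ to $X$.

The printed algorithm of Lei et al. divides the residual by $\tau$ and then multiplies the update by $\tau$, which gives (3) with $\tau=1$. Their proof uses (3) with a free $\tau$, and we follow their proof. Our counterexamples cover both readings.

> **Algorithm 1: FFT-OT with a ramp**
>
> **Input:** density $f$, step length parameter $\tau$, ramp length $N\ge1$.
>
> Set $u_0=0$. For $n=0,1,2,\dots$, set $t_n=\min(n/N,1)$, $\rho_n=\rho(u_n)$ and $u_{n+1}=G_{t_n}(u_n)$.

The original iteration has $t_n\equiv1$. The two update rules coincide for $n\ge N$.

**Theorem 3** (main)**.** *Let $\Omega\subset\mathbb R^d$ be a cube. Let $f:\Omega\to\mathbb R$ be positive with $\int_\Omega f=|\Omega|$, and suppose that its mirror extension is $C^\alpha$. For every sufficiently large $\tau$, and then every sufficiently large $N$, all iterates of Algorithm 1 lie in $U$, and there are $C>0$ and $0<\gamma<1$ such that*

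$$\|u_n-u^*\|_{C^{2,\alpha}}^2+\|f-\rho_{n+1}\|_{C^\alpha}^2<C\gamma^n\qquad(n\ge0).\tag{4}$$

*Here $\frac12|x|^2+u^*$ solves (2). In particular, the $L^2$ residual converges linearly.*

Near the uniform density, the ramp is unnecessary.

**Proposition 4.** *For every $\tau\ge1$ there is $\varepsilon>0$ such that, if also $\|f-1\|_{C^\alpha}\le\varepsilon$, then (4) holds for the original iteration $t_n\equiv1$.*

Both results are proved in Appendix B.

## 4 COUNTEREXAMPLES

The following examples explain why Theorem 3 differs from the original statement. They are verified in Appendix C and play no part in its proof.

### 4.1 No Step Length Replaces the Ramp

**Proposition 5.** *For every $d\ge2$ there is a smooth density $f\ge\frac12$ satisfying the hypotheses of Theorem 3 for which the iteration with $t_n\equiv1$ and $u_0=0$ behaves as follows.*

*(i) For every constant $\tau>0$, some $\bar H(u_n)$ is not positive definite.*

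*(ii) For any variable parameters $\tau_n>0$, either some $\bar H(u_n)$ is not positive definite, or $\|f-\rho_n\|_{L^2}\ge\frac12\|f-1\|_{L^2}>0$ for all $n$.*

Both the specification of the elliptic solver in Lei et al. (their Eqn. (18)) and their convergence argument require positive definiteness. For $d\ge3$, the equation reached in (i) is not elliptic at all. We make no claim about formally continuing the iteration past that step.

### 4.2 The Residual on a Grid

**Proposition 6.** *Let $d=3$ and $f=1+\frac12\cos\pi x_1\cos\pi x_2$. Use the central differences and FFT solver of Lei et al. on a cell-centered $M_1\times M_2\times M_3$ grid in $[-1,1]^3$, with $M_1,M_2\ge3$. There is $c>0$, depending only on the grid, such that $\|f-\rho_n\|\ge c$ for all $n$ and all choices of step lengths.*

Since $c$ depends on the grid, this does not conflict with experiments that reach a fixed tolerance on a fine grid.

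## 5 CONCLUSION

After a finite ramp, the undiscretized FFT-OT iteration converges linearly for every positive Hölder density. The reason is that the preconditioned linearization has positive real spectrum on $C^{2,\alpha}$. Damping alone does not guarantee that the iteration reaches the region where this linearization governs it.

## A RELATED WORK

One family of methods keeps the full linearized operator. Loeper & Rapetti (2005) and Saumier et al. (2015) prove convergence of damped Newton iterations on the torus. There each step scales the residual by $1-1/\tau$ to first order, a property that is lost when the coefficients are averaged. Saumier et al. also observe that discretization spoils conservation of mass, which is the mechanism behind Proposition 6.

A second family solves only constant coefficient equations. Strain (1994) preconditions linear problems by the averaged operator. For the Monge-Ampère equation, Awanou (2015) proves local linear convergence of a discretized iteration preconditioned by the Laplacian. Köhle et al. (2025) analyze it before discretization, assuming in the classical case that every error $u_n-u^*$ is convex. Bogdan (2026) combines an FFT Poisson iteration with continuation in the density in computations.

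The argument of Lei et al. (2023) expands the $L^2$ residual in a finite element space. Two of its steps are unjustified. It applies to the iterates an ellipticity bound known only along the exact path $u^t$. It also bounds from below the quadratic form of a product of two positive definite matrices, although such a form can be indefinite.

Our proof combines known ideas. The spectral radius criterion for an attracting fixed point is Ostrowski's, and following a path of such points is classical continuation; see Ortega & Rheinboldt (1970, Chapter 10). Peruso & Sorella (2026) obtain a spectral radius bound from elliptic regularity for a splitting method in two dimensions. Lemma 7 is a Hölder space counterpart of a familiar $H^1$ inclusion, whose sharp form is studied by Gergelits et al. (2020).

## B APPENDIX THEORY

### B.1 Spectrum of the Preconditioned Operator

**Lemma 7.** *Let $u\in U$, $A=A(u)$ and $B=\bar H(u)$. If $aB\le A(x)\le bB$ for all $x$, then the spectrum $\sigma$ of $T=L_B^{-1}L_A$ on the complexification of $X$ lies in $[a,b]$.*

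*Proof.* The set $\mathbb C\setminus[a,b]$ is connected and unbounded. If it meets the compact set $\sigma$, it therefore contains a boundary point $z$ of $\sigma$. The resolvent is unbounded near such a point, so there are $v_k$ with $\|v_k\|_{C^{2,\alpha}}=1$ and $(T-z)v_k\to0$. Equivalently, $L_{A-zB}v_k\to0$ in $C^\alpha$.

For real $\xi\ne0$, the quotient $\xi^TA\xi/\xi^TB\xi$ lies in $[a,b]$, so Theorem 2(a) applies to $A-zB$. By Arzelà–Ascoli, a subsequence of $(v_k)$ converges uniformly. Applying Theorem 2(a) to differences shows that it converges in $C^{2,\alpha}$. Its limit $v$ is nonzero, has mean zero, and satisfies $L_Av=zL_Bv$. Multiplying by $\bar v$ and using (1) gives

$$z=\frac{\langle\nabla\bar v\cdot A\nabla v\rangle}{\langle\nabla\bar v\cdot B\nabla v\rangle}\in[a,b],$$

a contradiction. □

### B.2 Convergence Rate

*Proof of Theorem 3.* Norms are those of $X$ and of operators on $X$.

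**The path.** At each $u\in U$, Lemma 7 applies with some $a>0$, so $D\rho(u)=L_BT:X\to Y$ is invertible. By the inverse function theorem and the uniqueness in Theorem 1, $t\mapsto u^t$ is continuous into $X$. Compactness of $[0,1]\times\mathbb T$ then gives constants $0<a\le b$ that serve in Lemma 7 for all $u^t$. Fix $\tau\ge b$ and $q\in(1-a/\tau,1)$.

**The linearized step.** The residual in (3) vanishes at $u^t$. Thus $G_t(u^t)=u^t$, and the derivative of $\bar H$ drops out of

$$S_t:=DG_t(u^t)=I-\tau^{-1}L_{\bar H(u^t)}^{-1}L_{A(u^t)}.$$

By Lemma 7, the spectrum of $S_t$ lies in $[0,1-a/\tau]$. By the spectral radius formula, the open sets $\{t:\|S_t^k\|<q^k\}$, $k\ge1$, cover $[0,1]$. Let $m$ be a common multiple of the indices in a finite subcover. Then

$$\|S_t^m\|<q^m\qquad\text{for all }t\in[0,1].\tag{5}$$

**The contraction.** For $t,\delta\in[0,1]$, put $s_j=\min(t+j\delta,1)$. After $m$ steps, an error $e$ becomes

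$$\Phi_{t,\delta}(e)=G_{s_{m-1}}\circ\dots\circ G_{s_0}(u^t+e)-u^{s_m}.$$

Near the compact set $\{(t,\delta,e):\delta=0,\ e=0\}$, all intermediate points lie in $U$, and $\Phi$ and $D_e\Phi$ are jointly continuous. On that set, $\Phi=0$ and $D_e\Phi=S_t^m$. By (5) and compactness, there is $r>0$ such that, for every sufficiently small $\delta$ and all $t$,

$$\|D_e\Phi_{t,\delta}(e)\|\le q^m\quad\text{for }\|e\|\le r,\qquad\quad\|\Phi_{t,\delta}(0)\|\le(1-q^m)r.$$

Hence each $\Phi_{t,\delta}$ maps the ball $\|e\|\le r$ into itself, with Lipschitz constant $q^m$.

Take $\delta=1/N$ this small and set $e_n=u_n-u^{t_n}$. Then $e_0=0$ and $e_{n+m}=\Phi_{t_n,\delta}(e_n)$. So every $e_{km}$ lies in the ball, and every iterate lies in $U$. For $km\ge N$ we have $t_{km}=1$, and $\Phi_{1,\delta}(0)=0$ gives

$$\|e_{(k+1)m}\|\le q^m\|e_{km}\|.$$

Since $G_1$ is Lipschitz near its fixed point $u^*$, the bound $\|u_n-u^*\|=O(q^n)$ extends from multiples of $m$ to all $n$. Since $\rho$ is Lipschitz near $u^*$, (4) follows with $\gamma=q^2$. The boundary condition was checked in Section 2. □

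*Proof of Proposition 4.* The map $G_1$ is jointly smooth in $(f,u)$. At $(f,u)=(1,0)$ its value is $0$ and its derivative in $u$ is $(1-1/\tau)I$. For $f$ near $1$, it is therefore a contraction of a small closed ball about $0$ in $U$ into itself. Its fixed point solves $\rho(u)=f$ and hence is $u^*$. □

## C APPENDIX COUNTEREXAMPLES

### C.1 Proof of Proposition 5

First let $d=2$. Call a function *symmetric* if it is invariant under the eight symmetries of the square $[-1,1]^2$. Put $J(w)=\int\Delta w\,\det D^2w$. We construct $f$ so that the early iterates are nearly multiples of one function with $J<0$.

**A subharmonic function with $J<0$.** Let $w_0=\log(1+|x|^2)$ on $\mathbb R^2$. Then $\Delta w_0>0$ and $J(w_0)$ is finite. At $(1,2)$ we have $\Delta w_0=\frac19$ and $\partial_2^2w_0=-\frac19$. Choose a disc about this point whose eight images are disjoint and on which $\Delta w_0>\frac1{10}$ and $\partial_2^2w_0<0$. Let $\chi\not\equiv0$ be smooth and supported in the disc, with $0\le\chi\le\frac1{20}$.

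Let $p$ be smooth and periodic with $p''\ge-1$. The mean $V$ of $(p'')^2$ can be made arbitrarily large, by taking $1+p''$ to be a narrow spike of mean one. Define $w$ by adding to $w_0$ the eight images of $k^{-2}\chi(x)p(kx_1)$. On the disc, with $\zeta=\chi\,p''(kx_1)$,

$$\Delta w=\Delta w_0+\zeta+O(1/k),\qquad\det D^2w=\det D^2w_0+\zeta\,\partial_2^2w_0+O(1/k).$$

As $k\to\infty$, we have $\zeta\rightharpoonup0$ and $\zeta^2\rightharpoonup V\chi^2$ weakly. Therefore

$$J(w)\to J(w_0)+8V\int\chi^2\,\partial_2^2w_0.$$

Fix $V$ large and then $k$ large. The resulting $w$ is smooth and symmetric, equals $w_0$ outside a compact set, and satisfies $\Delta w>0$ and $J(w)=-2\kappa$ for some $\kappa>0$.

**The density.** We work on the torus $[-R,R]^2$, for a large integer $R$, with unnormalized integrals. All constants below are independent of $R$, $n$ and the step lengths. Let $\eta$ be a smooth radial cutoff, supported in the open unit disc and equal to $1$ for $|x|\le\frac12$. Set

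$$w_R=\eta(x/R)\,(w-\log R^2),\qquad g=\Delta w_R.$$

For $|x|\ge R/2$ we have $w-\log R^2=\log(R^{-2}+|x/R|^2)$, so $D^jw_R=O(R^{-j})$ there. For $|x|\le R/2$ and $j\ge1$, we have $D^jw_R=D^jw=O((1+|x|)^{-j})$. Consequently $J(w_R)\to-2\kappa$, and for some $c_1$,

$$g\ge-c_1R^{-2},\qquad c_1^{-1}\le\|g\|_{L^2}\le\|g\|_{H^2}\le c_1.$$

Put $K=R^2/(2c_1)$ and $f=1+Kg$. This density is smooth and symmetric, has mean one, and satisfies $f\ge\frac12$.

The Sobolev inequality on unit squares makes $H^2$ an algebra uniformly in $R$, and Parseval's identity gives $\|D^2u\|_{H^2}=\|\Delta u\|_{H^2}$. Thus

$$\|\det D^2u\|_{H^2}\le c\|\Delta u\|_{H^2}^2.\tag{6}$$

For the same reasons, $J(u)$ is a Lipschitz function of $\Delta u$ on bounded sets of $H^2$, uniformly in $R$.

**The iteration.** The iterates are symmetric, so $\bar H(u_n)=h_nI$ for a scalar $h_n$. Taking the trace and using $\rho_n=1+\Delta u_n+\det D^2u_n$ gives

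$$h_n=\tfrac12\langle(2+\Delta u_n)\rho_n\rangle=1+\frac{\|\Delta u_n\|_{L^2}^2+J(u_n)}{8R^2}.\tag{7}$$

Assume that $h_n>0$ for all $n$. Put $r_j=(\rho_j-1)/K$ and $s_n=\sum_{j<n}K/(\tau_jh_j)$, an increasing sequence. Summing the updates gives, for $n\ge1$,

$$\Delta u_n=s_n(g-\bar r_n),\tag{8}$$

where $\bar r_n$ is a convex combination of $r_0,\dots,r_{n-1}$.

We claim that, for some constant $c_2$ and all large $R$,

$$s_n\le R^{3/4}\quad\Longrightarrow\quad\|r_n\|_{H^2}\le c_2R^{-1/2}\le1.\tag{9}$$

Indeed, $r_0=0$. If $s_n\le R^{3/4}$, then by induction all earlier $r_j$ have norm at most $1$, so (8) gives $\|\Delta u_n\|_{H^2}\le(c_1+1)R^{3/4}$. By (6), $\|\rho_n-1\|_{H^2}=O(R^{3/2})$. Dividing by $K$ proves (9).

Suppose that $n$ is the first index with $s_n>R^{3/4}$. By (8) and (9), $\|\Delta(u_n/s_n-w_R)\|_{H^2}\le c_2R^{-1/2}$. Since $J$ is cubic, $J(u_n)\le-\kappa s_n^3$ for large $R$. Then (7) gives

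$$h_n\le1+\frac{(c_1+1)^2s_n^2-\kappa s_n^3}{8R^2}\le1-\frac{\kappa R^{1/4}}{16}<0,$$

contrary to the assumption. Hence $s_n\le R^{3/4}$ for all $n$. For large $R$, (9) now yields

$$\|f-\rho_n\|_{L^2}=K\|g-r_n\|_{L^2}\ge\tfrac12K\|g\|_{L^2},$$

which proves (ii). Moreover, (6)–(9) bound $h_n$ from above. If $\tau_n$ is constant, this forces $s_n\to\infty$, a contradiction that proves (i).

Finally, rescale $f$ to have period $1$. It is then its own mirror extension from $\Omega$, and averages over $\Omega$ and $\mathbb T$ agree. For $d>2$, regard it as independent of $x_3,\dots,x_d$. The iterates are unchanged, and $\bar H(u_n)=\operatorname{diag}(h_n,h_n,\langle\rho_n^2\rangle,\dots,\langle\rho_n^2\rangle)$. □

### C.2 Proof of Proposition 6

The FFT solver is a Fourier multiplier, so all iterates are independent of $x_3$. For any real grid function $u$ with this property, the discrete density is

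$$\rho=(1+\mathcal D_{11}u)(1+\mathcal D_{22}u)-(\mathcal D_{12}u)^2.$$

With spacings $\ell_i=2/M_i$, the central differences $\mathcal D_{ii}$ and $\mathcal D_{12}$ have symbols $-4\ell_i^{-2}\sin^2(\theta_i/2)$ and $-(\ell_1\ell_2)^{-1}\sin\theta_1\sin\theta_2$. Parseval's identity gives, for the grid mean,

$$\langle\rho\rangle-1=\frac{16}{\ell_1^2\ell_2^2}\sum_\theta|\hat u(\theta)|^2\sin^2\frac{\theta_1}2\sin^2\frac{\theta_2}2\Big(1-\cos^2\frac{\theta_1}2\cos^2\frac{\theta_2}2\Big).$$

Suppose that $\rho\to f$ along some sequence of such grid functions. The grid mean of $f$ is $1$, so $\hat u(\theta)\to0$ whenever $\theta_1$ and $\theta_2$ are both nonzero modulo $2\pi$. Each remaining mode depends on at most one variable. Thus

$$\rho=P(x_1)Q(x_2)+o\big(\|P\|_\infty+\|Q\|_\infty\big),$$

where $P$ and $Q$ vary along the sequence and have mean one.

The mean of $f$ in either variable is $1$. Averaging in each variable in turn therefore shows that $P$ and $Q$ are bounded and tend to $1$. So $\rho\to1$. This is a contradiction, because $f\not\equiv1$ on the grid. □
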